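\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsthm,amsmath}
\usepackage[margin=1.25in]{geometry}
\usepackage[onehalfspacing]{setspace}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\lp}{\underline{\pi}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\WR}{\overline{R}_\gamma}

\title{Managing a Partially Aligned Sender:\\
A Short Proof That Quota Rules Are Optimal}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A receiver commits to a decision rule, and a sender then selects an
information structure. States and actions are finite. The sender's payoff is
the receiver's plus an unknown, unrestricted, state-independent bias, and her
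feasible structures form an unknown compact set with a known least informative
element. Bergemann, Gan and Li proved that a quota rule minimizes worst-case
generalized regret in this model. We give a short proof of their theorem under
the same assumptions. The proof shows directly that any rule is weakly improved
by adopting, as a quota, the action distribution it prescribes at the least
informative structure.
\end{abstract}

\noindent{\small\textbf{\textit{JEL---}} D47, D82, D83}

\section{Introduction}

\subsection{Motivation}

A foundation that relies on a review panel may know neither how generous the
panel would like it to be nor how well the panel can assess proposals. One
response is to fix in advance the share of proposals to be funded. The panel
can then affect only which proposals succeed, and its taste for generosity
stops mattering.

\citet{BGL}, henceforth BGL, show that such a \emph{quota rule} is robustly
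optimal. In their model, states and actions are finite, and a sender shares the
receiver's payoff up to an arbitrary state-independent bias. She chooses from
an unknown compact set of information structures, whose least informative
member $\lp$ is known. Their main theorem says that a quota rule minimizes the
receiver's worst-case $\gamma$-generalized regret among all decision rules, for
every $\gamma\in[0,1)$ and however the sender breaks ties.

BGL argue from the optimal quota. They first establish that regret is Lipschitz
continuous in the Wasserstein metric (their Lemma~2). A perturbation argument
then shows that no other quota does uniformly better on the optimal quota's set
of worst-case information structures (their Lemma~3). Finally, they suppose that
a better rule exists and derive a contradiction, treating separately the cases
in which that set has one element or several.

We argue from the competing rule instead. Let $q$ be its action distribution at
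$\lp$. Take any sender, and remove all her options except $\lp$ and the one
most valuable to the receiver. This leaves the benchmark for regret unchanged.
If the rule departs from $q$ at the valuable option, give the sender a bias
that drives her to $\lp$. The rule now produces the distribution $q$ from one
of the original options. Against the original sender, the quota rule with quota
$q$ earns the \emph{highest} payoff obtainable in that way. Hence its worst
case is no worse.

This comparison is the proof of Theorem~\ref{thm:main}. It never identifies a
worst-case information structure, so it needs no Lipschitz estimate, no
perturbation and no local optimality condition. Topology is used only to show
that quota rules and the relevant optimizers exist. The Blackwell order is used
only to put the optimal quota in the form that BGL state. Starting from the
competitor also shortens the proof of their extension to mechanisms with
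reports (Theorem~\ref{thm:general}).

\subsection{Related Work}

The model and the two optimality theorems are due to BGL, and theirs are the
only earlier proofs we know. Several ingredients below are also theirs.
Lemma~\ref{lem:known} is their Lemma~1 together with their Proposition~2, and
the formula in Lemma~\ref{lem:best} is from their Section~4.2. The quota induced
at $\lp$, the two-element feasible set and the large bias all occur at the end
of their proof, where they are applied to one structure supplied by their
Lemma~3. Their Appendix~B uses the same two-element sets for a sender with
state-independent utility who breaks ties adversarially. Our contribution is to
apply this device to every type of sender, comparing a rule with its own induced
quota, and to observe that this replaces the analysis of worst cases. We prove
every fact from their paper that we use.

The idea that uncertainty about an agent's preferences favors mechanisms under
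which all types act in the principal's interest goes back to \citet{Frankel}.
Quotas provide incentives in other settings in \citet{JS} and \citet{CH}.
Improving an arbitrary mechanism by a simple one built from it is a familiar
method in robust design. \citet{Carroll} uses it for linear contracts, with an
adversary who adds one action to a known technology, and \citet{AGH} use it for
convex delegation sets. The generalized regret criterion comes from \citet{ABB}.

\section{Model}

We use the model of BGL and most of their notation.

\subsection{Payoff Environment}

The action set $A$ and the state space $\Omega$ are finite, and
$\rho\in\Delta\Omega$ is the common prior. The receiver (he) has utility
$u(a,\omega)$. The sender (she) has utility $v(a,\omega)=u(a,\omega)+v_B(a)$,
where $v_B\in\mathbb{R}^A$ is her bias. For a belief $\mu\in\Delta\Omega$, write
$u(a,\mu)=\sum_\omega\mu(\omega)u(a,\omega)$. As in \citet{KG}, an
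\emph{information structure} is a distribution $\pi$ of posteriors with mean
$\rho$. The set $\Sigma$ of information structures is compact and metrizable in
the weak topology.

A \emph{plan} is a Borel map from $\Delta\Omega$ to $\Delta A$. A
\emph{decision rule} is a Borel map
$\alpha:\Sigma\times\Delta\Omega\to\Delta A$, so it specifies a plan
$\alpha(\pi,\cdot)$ for each $\pi$. The resulting action distribution and
receiver payoff are
\[
q_\alpha(\pi)=\int\alpha(\pi,\mu)\dd\pi(\mu),
\qquad
U(\alpha,\pi)=\int\sum_{a}\alpha(a|\pi,\mu)\,u(a,\mu)\dd\pi(\mu).
\]
The receiver first commits to $\alpha$. The sender then chooses $\pi$ from her
feasible set $\Pi\subseteq\Sigma$ to maximize her expected utility,
\begin{equation}\label{eq:sender}
U(\alpha,\pi)+v_B\cdot q_\alpha(\pi).
\end{equation}
Ties are broken in an arbitrary way. We write $U(\alpha,v,\Pi)$ for the
receiver's payoff at her choice.

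\subsection{Robustness and Regret}

The receiver does not know the sender's \emph{type} $(v,\Pi)\in V\times\cP$.
Here $V=\{u+v_B: v_B\in\mathbb{R}^A\}$ and, for a known $\lp\in\Sigma$,
\begin{align*}
\Sigma_{\lp}&=\{\pi\in\Sigma:\pi\text{ Blackwell dominates }\lp\},\\
\cP&=\{\Pi\subseteq\Sigma_{\lp}:\Pi\text{ is compact and }\lp\in\Pi\}.
\end{align*}
Dominance has its usual meaning \citep{Blackwell}: passing the posterior of
$\pi$ through some Markov kernel reproduces the joint law of state and
posterior under $\lp$.

The \emph{benchmark} $U^*(v,\Pi)=\sup_\alpha U(\alpha,v,\Pi)$ is what the
receiver could obtain if he knew the type. For $\gamma\in[0,1)$, he seeks to
minimize the worst-case \emph{$\gamma$-generalized regret}
\[
\WR(\alpha)=\sup_{(v,\Pi)\in V\times\cP}
\bigl[\gamma\,U^*(v,\Pi)-(1-\gamma)\,U(\alpha,v,\Pi)\bigr].
\]
The case $\gamma=0$ is max-min utility, and $\gamma=1/2$ is min-max
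regret.\footnote{Under an arbitrary rule, a sender with infinitely many options
may have no best response. We omit such pairs of rule and type from both
suprema. This convention can only favor the competitors of quota rules, since
under a quota rule a best response always exists (Lemma~\ref{lem:known}).}

\section{Quota Rules and a Known Sender}

For $q\in\Delta A$, let $U(q,\pi)$ be the supremum of the receiver's payoff
under $\pi$ over plans with action distribution $q$. The constant plan $q$ is
one such plan. Without the constraint, his best payoff is
\[
u^*(\pi)=\int\max_a u(a,\mu)\dd\pi(\mu),
\]
which is continuous in $\pi$. It is attained by the plan that takes the first
best action in a fixed ordering of $A$. These definitions give
\begin{equation}\label{eq:basic}
U(\alpha,\pi)\le U(q_\alpha(\pi),\pi)\le\max_{q\in\Delta A}U(q,\pi)=u^*(\pi).
\end{equation}

\begin{definition}[Quota Rule]
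A \emph{quota rule} with quota $q$ is a decision rule $\alpha_q$ such that
$q_{\alpha_q}(\pi)=q$ and $U(\alpha_q,\pi)=U(q,\pi)$ for every $\pi\in\Sigma$.
\end{definition}

The first lemma collects routine facts that do not involve the sender's
incentives. Its proof is in the Appendix.

\begin{lemma}[Existence and Monotonicity]\label{lem:exist}
\leavevmode
\begin{enumerate}
\item[(i)] The function $U(q,\pi)$ is upper semicontinuous on
$\Delta A\times\Sigma$, and a quota rule exists for every $q$.
\item[(ii)] If $\pi\in\Sigma_{\lp}$, then $U(q,\pi)\ge U(q,\lp)$ for every $q$,
and $u^*(\pi)\ge u^*(\lp)$.
\end{enumerate}
\end{lemma}

A quota makes the bias irrelevant to the sender's choice. This determines both
the payoff of a quota rule and the benchmark.

\begin{lemma}[Alignment and the Benchmark]\label{lem:known}
Under a quota rule $\alpha_q$, every type $(v,\Pi)$ has a best response. For any
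tie-breaking,
\[
U(\alpha_q,v,\Pi)=\max_{\pi\in\Pi}U(q,\pi)
\qquad\text{and}\qquad
U^*(v,\Pi)=\max_{\pi\in\Pi}u^*(\pi).
\]
\end{lemma}

\begin{proof}
Under $\alpha_q$, the objective \eqref{eq:sender} is $U(q,\pi)$ plus the constant
$v_B\cdot q$. It has a maximum on the compact set $\Pi$ by
Lemma~\ref{lem:exist}(i), and the first identity follows. Let $\pi^*$ maximize
$u^*$ on $\Pi$. By \eqref{eq:basic}, no rule earns more than $u^*(\pi^*)$, and
some quota $q$ has $U(q,\pi^*)=u^*(\pi^*)$. By the first identity, that quota
earns $u^*(\pi^*)$.
\end{proof}

\section{Minimizing Regret}

\subsection{The Best Quota}

Define
\begin{equation}\label{eq:R}
R_\gamma(q)=\sup_{\pi\in\Sigma_{\lp}}
\bigl[\gamma\,u^*(\pi)-(1-\gamma)\,U(q,\pi)\bigr].
\end{equation}
BGL's optimal quota $q^*_\gamma$ is, by definition, a minimizer of this function.

\begin{lemma}[Regret of a Quota Rule]\label{lem:best}
For every $q$, we have $\WR(\alpha_q)=R_\gamma(q)$. The function $R_\gamma$
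attains its minimum on $\Delta A$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:known}, the regret of $\alpha_q$ at $(v,\Pi)$ is at most the
bracket in \eqref{eq:R} evaluated at a maximizer of $u^*$ on $\Pi$. When
$\Pi=\{\lp,\pi\}$, it equals the bracket at $\pi$, by Lemma~\ref{lem:exist}(ii).
This proves the identity. As a supremum of lower semicontinuous functions,
$R_\gamma$ is lower semicontinuous, and $\Delta A$ is compact.
\end{proof}

\subsection{Optimality Among All Decision Rules}

The following is Theorem~1 of BGL, stated together with the comparison that
proves it.

\begin{theorem}[Optimality of Quota Rules]\label{thm:main}
In the model of Section~2, fix $\gamma\in[0,1)$ and any tie-breaking by the
sender. Let $q^*_\gamma$ minimize $R_\gamma$. Then every decision rule $\alpha$
satisfies
\[
\WR(\alpha)\ \ge\ \WR(\alpha_q)\ \ge\ \WR(\alpha_{q^*_\gamma}),
\qquad\text{where } q=q_\alpha(\lp).
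\]
In particular, the quota rule with quota $q^*_\gamma$ is optimal.
\end{theorem}

Intuitively, the sender can always secure the distribution $q$ by choosing
$\lp$. The receiver therefore cannot count on any other distribution, and he may
as well make the best use of this one.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The second inequality is Lemma~\ref{lem:best}. For the first, fix a type
$(v,\Pi)$. Let $\pi^*$ maximize $u^*$ on $\Pi$, and put
\[
\Pi'=\{\lp,\pi^*\}\subseteq\Pi,\qquad p=q_\alpha(\pi^*).
\]
If $p=q$, let $v'=u$. Otherwise $q(a)>p(a)$ for some action $a$. In that case,
let $v'$ be $u$ plus a bonus $\lambda$ for action $a$, where
\[
\lambda\,\bigl(q(a)-p(a)\bigr)>U(\alpha,\pi^*)-U(\alpha,\lp).
\]
By \eqref{eq:sender}, this sender strictly prefers $\lp$ to $\pi^*$.

Either way, every best response $\pi'$ of the type $(v',\Pi')$ to $\alpha$ has
$q_\alpha(\pi')=q$. Since $\pi'\in\Pi$ and $\pi^*\in\Pi'$, inequality
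\eqref{eq:basic} and Lemma~\ref{lem:known} give
\begin{equation}\label{eq:compare}
\begin{aligned}
U(\alpha,v',\Pi')&\le U(q,\pi')\le U(\alpha_q,v,\Pi),\\
U^*(v',\Pi')&=u^*(\pi^*)=U^*(v,\Pi).
\end{aligned}
\end{equation}
Thus the regret of $\alpha_q$ at $(v,\Pi)$ is at most the regret of $\alpha$ at
$(v',\Pi')$, which is at most $\WR(\alpha)$. Take the supremum over $(v,\Pi)$.
\end{proof}

\begin{remark}[Other Criteria]
Neither $q$ nor \eqref{eq:compare} depends on $\gamma$. The same quota rule
therefore weakly improves on $\alpha$ in the worst case for every loss
$\phi(U^*,U)$ that is nonincreasing in $U$. When $u>0$, the choice
$\phi=-U/U^*$ gives the competitive ratio.
\end{remark}

\begin{remark}[The Blackwell Order]
The comparison \eqref{eq:compare} uses the fact that $\lp$ is always feasible,
but not that it is least informative. Theorem~\ref{thm:main} thus remains true
if $\Sigma_{\lp}$ is replaced by any subset of $\Sigma$ containing $\lp$,
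provided that $u^*(\pi)$ and $U(q,\pi)$ in \eqref{eq:R} are each replaced by
their maximum over $\{\lp,\pi\}$. With that change, the proof of
Lemma~\ref{lem:best} goes through without Lemma~\ref{lem:exist}(ii).
\end{remark}

\section{General Mechanisms}

BGL also let the sender report her type. A \emph{general mechanism} assigns to
each report $(\hat v,\hat\Pi)\in V\times\cP$ an information structure in
$\hat\Pi$ and a plan. A sender of type $(v,\Pi)$ may make any report with
$\hat\Pi\subseteq\Pi$. The mechanism is \emph{incentive compatible} if the
truthful report is always optimal. Its regret is computed at truthful reports,
against the same benchmark $U^*(v,\Pi)$.

The \emph{quota mechanism} with quota $q$ selects a maximizer of $U(q,\cdot)$ on
$\hat\Pi$ and applies $\alpha_q$. It is incentive compatible, because the bias
term is constant and hiding options cannot raise this maximum. It gives the
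receiver the same payoffs as $\alpha_q$, so its worst-case regret is
$R_\gamma(q)$.

The next result is Theorem~2 of BGL. Like them, we obtain the bias by scaling the
normal of a separating hyperplane. One separation suffices, and local optimality
is again unnecessary.

\begin{theorem}[Optimality Among General Mechanisms]\label{thm:general}
With the types of Section~2 and any $\gamma\in[0,1)$, the quota mechanism with
quota $q^*_\gamma$ minimizes worst-case $\gamma$-generalized regret among
incentive compatible general mechanisms.
\end{theorem}

\begin{proof}
Take an incentive compatible mechanism. Let $q$ and $w_0$ be the action
distribution and the receiver's payoff after the report $(u,\{\lp\})$. Fix
$\pi\in\Sigma_{\lp}$ and $\varepsilon>0$.

The set $K=\{(p,w)\in\Delta A\times\mathbb{R}:w\le U(p,\pi)\}$ is convex, since
plans can be mixed, and closed, by Lemma~\ref{lem:exist}(i). Separate it strictly
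from the point $(q,U(q,\pi)+\varepsilon)$ by a linear functional that is larger
at that point. The coefficient on $w$ is positive, because $(q,U(q,\pi))\in K$.
Normalizing it to one gives $b\in\mathbb{R}^A$ with
\begin{equation}\label{eq:support}
U(p,\pi)\le U(q,\pi)+\varepsilon+b\cdot(q-p)
\qquad\text{for all }p\in\Delta A.
\end{equation}

For $\lambda>0$, let $p$ and $w$ be the action distribution and the receiver's
payoff for the type $(u+\lambda b,\{\lp,\pi\})$. This type could report
$(u,\{\lp\})$, so $w+\lambda b\cdot p\ge w_0+\lambda b\cdot q$. Hence
$b\cdot(q-p)\le D/\lambda$, where $D=\max u-\min u$. Whichever structure the
mechanism selects, Lemma~\ref{lem:exist}(ii) and \eqref{eq:support} give
\[
w\le U(p,\pi)\le U(q,\pi)+\varepsilon+D/\lambda .
\]
The benchmark for this type is $u^*(\pi)$. Letting $\lambda\to\infty$ and then
$\varepsilon\to0$ shows that the mechanism's worst-case regret is at least
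$\gamma u^*(\pi)-(1-\gamma)U(q,\pi)$. As $\pi$ was arbitrary, it is at least
$R_\gamma(q)\ge R_\gamma(q^*_\gamma)$.
\end{proof}

\section{Conclusion}

Three features of BGL's model drive the optimality of quota rules among decision
rules. One information structure is always available to the sender. Any other
feasible structure may be her only alternative to it. And she may favor any one
action as strongly as she likes, while otherwise sharing the receiver's payoff.
In the worst case, these features hold every rule to the action distribution it
uses at the known structure. A quota rule accepts that constraint and optimizes
subject to it.

\appendix

\section{Proof of the Auxiliary Lemma}

\begin{proof}[Proof of Lemma~\ref{lem:exist}]
(i) As BGL do, we represent plans by joint distributions. The space
$M=\Delta(\Delta\Omega\times A)$ is compact and metrizable in the weak topology.
The marginals $\pi_F$ and $q_F$ of $F\in M$, and the payoff
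$J(F)=\int u(a,\mu)\dd F$, are continuous in $F$. Under $\pi$, a plan $\beta$
defines the measure $F(\mathrm{d}\mu,a)=\beta(a|\mu)\,\pi(\mathrm{d}\mu)$. By the
Radon--Nikodym theorem, every $F$ with $\pi_F=\pi$ arises in this way. Therefore
\[
U(q,\pi)=\max\{J(F):\ q_F=q,\ \pi_F=\pi\},
\]
where the maximum is over a nonempty compact set. For each $c\in\mathbb{R}$, the
set $\{(q,\pi):U(q,\pi)\ge c\}$ is then the image of the compact set
$\{F:\pi_F\in\Sigma,\ J(F)\ge c\}$ under $F\mapsto(q_F,\pi_F)$. It is thus closed,
which proves upper semicontinuity.

We now have an optimal plan for each $\pi$. It remains to choose these plans so
that the rule is jointly Borel in $(\pi,\mu)$. We use two textbook facts
\citep[Proposition~7.33 and Corollary~7.27.1]{BS}, stated here for compact
metrizable spaces $X$, $Y$ and $Z$.
\begin{itemize}
\item \emph{Selection.} Suppose that $C\subseteq X\times Y$ is closed, every
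section $C_x$ is nonempty, and $f:C\to\mathbb{R}$ is continuous. Then there is a
Borel map $\varphi:X\to Y$ such that $\varphi(x)$ maximizes $f(x,\cdot)$ on $C_x$
for every $x$.
\item \emph{Disintegration.} Suppose that $x\mapsto F_x$ is a Borel map from $X$
to $\Delta(Y\times Z)$, and let $m_x$ be the marginal of $F_x$ on $Y$. Then there
is a Borel map $\kappa:X\times Y\to\Delta Z$ such that
$F_x(\mathrm{d}y,\mathrm{d}z)=\kappa(\mathrm{d}z|x,y)\,m_x(\mathrm{d}y)$ for every
$x$.
\end{itemize}
Apply the first fact to $C=\{(\pi,F)\in\Sigma\times M:\pi_F=\pi,\ q_F=q\}$ with
objective $J$. This gives a Borel family $\pi\mapsto F_\pi$ of maximizers. Apply
the second to this family, with $Y=\Delta\Omega$ and $Z=A$. The resulting map
$\kappa$ is a quota rule with quota $q$.

(ii) Let $g$ be a kernel that garbles $\pi$ into $\lp$, and let $\beta$ be any
plan. Under $\pi$, the plan $\mu\mapsto\int\beta(\nu)\,g(\mathrm{d}\nu|\mu)$
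induces the same joint law of state and action as $\beta$ does under $\lp$. It
therefore has the same action distribution and the same payoff. Hence
$U(q,\pi)\ge U(q,\lp)$ for every $q$. Maximizing over $q$ and using
\eqref{eq:basic} gives $u^*(\pi)\ge u^*(\lp)$.
\end{proof}

\end{document}
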